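\documentclass[11pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bb}{\mathbb}

\begin{document}

\title{A Bounded-Moment Approach to the Regret of Energy Efficient Mobility Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user in an ultra-dense network has to learn which small base station (SBS) serves it with the least energy, while paying for every handover. Shen, Tekin and van der Schaar proposed the Batched Randomization with Exponential Weighting (BREW) algorithm for this task and proved an explicit $O(T^{2/3})$ regret bound. Their proof imports a theorem on EXP3 with a decreasing learning rate and a theorem on adversaries with bounded memory. We give a short, self-contained proof for the same algorithm and parameters. It rests on one invariant: with $N$ SBSs, an \textit{exponential moment} of the estimated regret never exceeds $N^2$. The growth of this moment during a batch is offset by the drop in the learning rate, so there are no error terms to carry along and sum. The resulting bound is slightly smaller than the original one.
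\end{abstract}

\section{Introduction}
\label{sec:intro}

When small base stations (SBS) are densely deployed, a user equipment (UE) has many candidate serving cells. Their energy costs change unpredictably, and the UE can learn the cost of a cell only by handing over to it, which itself consumes energy. Shen, Tekin and van der Schaar \cite{Shen:16} modelled this situation as a \textit{non-stochastic} multi-armed bandit with switching costs. Their BREW algorithm runs a loss-based form of EXP3 \cite{Auer:02} on batches of time slots. Their main result, \cite[Theorem 1]{Shen:16}, is an explicit regret bound of order $(N\log N)^{1/3}T^{2/3}$ for $N$ SBSs and $T$ slots.

The proof in \cite{Shen:16} substitutes one cited theorem into another. The first is the regret bound for EXP3 with a decreasing learning rate \cite{Bubeck:10}. Its textbook proof \cite[Theorem 3.1]{Bubeck:12} introduces a logarithmic potential, sums it by parts, and differentiates it in the learning rate. The second is the batching theorem of Arora, Dekel and Tewari \cite[Theorem 2]{Arora:12}. Most of the work lies in the first.

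Shorter treatments of a decreasing rate are known. Gy\"orfi and Ottucs\'ak \cite[Lemma 1]{Gyorfi:07} use Jensen's inequality in place of differentiation, and their argument has been carried over to bandit problems, for example in \cite{Kocak:16}. The closest work to ours is that of Chernov and Zhdanov \cite[Theorem 2]{Chernov:10}, in the full-information setting. They build an accumulating second-order correction into the weights, and show by induction and Jensen's inequality that the corrected weights have average at most one. All of these proofs treat the change of rate and the second-order error as \textit{separate} problems. They show that lowering the rate does no harm, record one error term per round, and finally estimate the sum of these terms.

Our observation is that the two effects \textit{cancel}. Consider the exponential moment of the estimated regret, averaged over the SBSs and with no correction. When BREW lowers its rate by a factor $r$, the moment becomes at most its own $r$-th power. The next batch multiplies it by at most $N^{1-r^2}$. A moment that is at most $N^2$ therefore remains so, because
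\begin{equation*}
(N^2)^{r}\, N^{1-r^2}=N^{2-(1-r)^2}\le N^2 .
\end{equation*}
The regret bound is then read off at the last batch. Table~\ref{tab:comp} compares this argument with the earlier ones.

\begin{table*}
\caption{Analyses of exponential weighting with a decreasing learning rate.}
\label{tab:comp}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{Bubeck:12} & \cite{Gyorfi:07,Kocak:16} & \cite{Chernov:10} & This work \\ \hline
\emph{Tool for the change of rate} & Differentiation & Jensen & Jensen & Jensen \\ \hline
\emph{Sums a logarithmic potential} & Yes & Yes & No & No \\ \hline
\emph{Accumulates second-order terms} & Yes & Yes & Yes & No \\ \hline
\emph{Estimates a sum of learning rates} & Yes & Yes & Yes & No \\ \hline
\end{tabular}
\end{table*}

This paper makes two contributions.
\begin{itemize}
\item We prove the time-uniform moment bound $N^2$ by a single induction. To our knowledge, this invariant and the cancellation behind it have not been used to analyze EXP3.
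\item We deduce \cite[Theorem 1]{Shen:16} in full, without invoking any regret bound or reduction. The only analytic tools are Jensen's inequality, $1+z\le e^z$, and $1-e^{-z}\ge z-z^2/2$ for $z\ge0$.
\end{itemize}

The remaining ingredients are not new. The second-order estimate for one round is the usual one for EXP3 \cite{Auer:02,Bubeck:12}, and the use of Jensen's inequality to change the rate follows \cite{Gyorfi:07,Chernov:10}. Charging the comparator for one handover per batch is the idea of \cite{Arora:12}. An average potential is also held at a constant level in NormalHedge \cite{Chaudhuri:09}, a different algorithm that solves for its scale parameter to achieve this.

Section~\ref{sec:model} describes the model. Section~\ref{sec:learning} recalls BREW and states the regret bound, and Section~\ref{sec:conc} concludes. The complete proof is in the Appendix.

\section{System Model}
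\label{sec:model}

\subsection{Network Model}

We use the model of \cite{Shen:16}. A UE can be served by any SBS in $\mathcal{N}_{\mathrm{SBS}}=\{1,\ldots,N\}$, where $N\ge2$. In each slot $t=1,\ldots,T$ it selects one SBS $a_t$. It then observes the energy consumed in that slot, and learns nothing about the other SBSs.

\subsection{Non-stochastic Energy Consumption Model}

Service from SBS $a$ in slot $t$ costs $E_t(a)\in[0,E_{\max}]$. These numbers are arbitrary, fixed in advance and unknown to the UE. Each handover costs a further $E_s\ge0$, and the units are such that $E_{\max}+E_s=1$. All logarithms are natural.

\section{BREW and Its Regret}
\label{sec:learning}

\subsection{Problem Formulation with Handover Cost}

The benchmark stays with the best single SBS and consumes $E_{\textup{best}}=\min_{a}\sum_{t=1}^T E_t(a)$. The regret of a policy $\mathbf{a}$ is
\begin{equation}
R_{\mathbf{a}}(T)=\bb{E}\left[\sum_{t=1}^T E_t(a_t)+E_s\sum_{t=2}^T\mathds{1}_{\{a_t\neq a_{t-1}\}}\right]-E_{\textup{best}},
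\end{equation}
where the expectation is over the random choices of the UE.

\subsection{The BREW Algorithm}

BREW is restated as Algorithm~\ref{alg:BREW}. Two of its details matter for the analysis. Firstly, the feedback includes the handover cost, so it depends on the previous selection. Secondly, the rate $\gamma_l$ is used to draw batch $l+1$.

\begin{algorithm}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Init}{Initialize}
\Input{Learning rates $\gamma_1\ge\gamma_2\ge\cdots>0$ and a batch length $\tau$}
\Init{$p_a(1)=1/N$ and $\hat L_0(a)=0$ for every $a\in\mathcal{N}_{\mathrm{SBS}}$}
\For{$l=1,2,\ldots$}{
Draw $a(l)$ from $\{p_a(l)\}$ and use it in slots $(l-1)\tau+1,\ldots,l\tau$\;
Let $\bar E_l$ be the energy consumed in these slots, including any handover, divided by $\tau$\;
For every $a\in\mathcal{N}_{\mathrm{SBS}}$ set
\begin{equation*}
\hat L_l(a)=\hat L_{l-1}(a)+\frac{\bar E_l}{p_a(l)}\mathds{1}_{\{a=a(l)\}},
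\qquad
p_a(l+1)=\frac{e^{-\gamma_l\hat L_l(a)}}{\sum_{a'}e^{-\gamma_l\hat L_l(a')}}
\end{equation*}
}
\caption{BREW \cite{Shen:16}.}
\label{alg:BREW}
\end{algorithm}

\subsection{Finite-Time Performance Analysis}

\begin{theorem}
\label{thm:main}
Let $T\ge1$ and $B_N=(4.5N\log N)^{-1/3}$. With $\gamma_l=\sqrt{(2\log N)/(lN)}$ and $\tau=\lceil B_NT^{1/3}\rceil$, the regret of BREW satisfies
\begin{equation}
\label{eqn:ours}
R_{\mathbf{a}}(T)\le(1+E_s)B_N^{-1}T^{2/3}+B_N^{-2}T^{1/3}.
\end{equation}
In particular, since $E_s\le1$,
\begin{equation}
\label{eqn:orig}
R_{\mathbf{a}}(T)\le2B_N^{-1}T^{2/3}+\left(B_N+B_N^{-2}\right)T^{1/3}+1.
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{apd:main}.
\end{proof}

Inequality (\ref{eqn:orig}) is exactly \cite[Theorem 1]{Shen:16}. The small gain in (\ref{eqn:ours}) comes from bookkeeping, and could also be extracted from the earlier analyses. The proof covers all $T$ at once, including the horizons with $\tau=1$, to which the batching theorem of \cite{Arora:12} does not apply. For bandits with unit switching cost, the order $T^{2/3}$ is optimal up to logarithmic factors \cite{Dekel:14}, and a recent preprint determines these factors \cite{Gan:26}.

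The analyses in Table~\ref{tab:comp} extend to any non-increasing schedule, whereas our induction is tailored to $\gamma_l\propto l^{-1/2}$. It does not, however, depend on the constant of proportionality. If $\gamma_l=\sqrt{2\kappa/(lN)}$ with any $\kappa>0$, then (\ref{eqn:induction}) below holds with base $e^{\kappa}$ in place of $N$, and (\ref{eqn:readoff}) becomes the bound $(\log N+2\kappa)/\gamma_k$. The choice $\kappa=(\log N)/2$ gives $2\sqrt{kN\log N}$, with the same constant as \cite[Theorem 3.1]{Bubeck:12}. The shorter argument thus loses nothing in the constant.

\section{Conclusions}
\label{sec:conc}

We have derived the regret guarantee of BREW from one time-uniform bound on an exponential moment. The decreasing learning rate, which the usual analyses treat as a complication, is what keeps this moment bounded. We have not revisited the results of \cite{Shen:16} on imperfect feedback or on SBSs that are turned on and off, and it would be of interest to find similar invariants there.

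\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{apd:main}

Set $E_t(a)=0$ for $t>T$ and let BREW continue to run. This changes nothing up to slot $T$. The value that $\bar E_l$ takes if SBS $a$ is drawn for batch $l$ is
\begin{equation}
\label{eqn:cost}
c_l(a)=\frac1\tau\left(\sum_{t=(l-1)\tau+1}^{l\tau}E_t(a)+E_s\mathds{1}_{\{l>1,\ a\neq a(l-1)\}}\right)\in[0,1].
\end{equation}
Both $c_l(a)$ and $p_a(l)$ are determined by the draws before batch $l$. Given these draws, $\bar E_l$ has mean $m_l=\sum_ap_a(l)c_l(a)$, and $\hat L_l(a)-\hat L_{l-1}(a)$ has mean $c_l(a)$. Define the estimated regret and its exponential moment by
\begin{equation*}
X_l(a)=\sum_{j=1}^l m_j-\hat L_l(a),
\qquad
M_l(\gamma)=\bb{E}\left[\frac1N\sum_{a=1}^N e^{\gamma X_l(a)}\right],
\end{equation*}
so that $M_0(\gamma)=1$. Each of these random variables takes finitely many values.

\begin{prop}
\label{prop:moment}
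For every $l\ge1$, we have $M_{l+1}(\gamma_l)\le N^2$.
\end{prop}

\begin{proof}
Suppose that batch $j$ is drawn at rate $\gamma$. Then $p_a=p_a(j)$ is proportional to $e^{-\gamma\hat L_{j-1}(a)}$, and hence to $e^{\gamma X_{j-1}(a)}$. If SBS $a$ is drawn, only its own estimate changes, so
\begin{equation*}
\frac{\sum_{a'}e^{\gamma X_j(a')}}{\sum_{a'}e^{\gamma X_{j-1}(a')}}
=e^{\gamma m_j}\left(1-p_a\big(1-e^{-\gamma c_j(a)/p_a}\big)\right).
\end{equation*}
Given the earlier draws, this ratio has mean
\begin{equation*}
e^{\gamma m_j}\left(1-\sum_ap_a^2\big(1-e^{-\gamma c_j(a)/p_a}\big)\right)
\le e^{\gamma m_j}\left(1-\gamma m_j+\frac{\gamma^2N}{2}\right)
\le e^{\gamma^2N/2}.
\end{equation*}
The first inequality uses $1-e^{-z}\ge z-z^2/2$ and $0\le c_j(a)\le1$, and the second uses $1+z\le e^z$. Thus $M_j(\gamma)\le e^{\gamma^2N/2}M_{j-1}(\gamma)$. For $\gamma=\gamma_l$, the factor $e^{\gamma^2N/2}$ equals $N^{1/l}$.

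Since $\hat L_0=0$, batches $1$ and $2$ are both drawn at rate $\gamma_1$, which gives $M_2(\gamma_1)\le N^2$. For $l\ge2$, let $r=\gamma_l/\gamma_{l-1}\in(0,1)$, so that $1/l=1-r^2$. Jensen's inequality for the concave function $x\mapsto x^r$ gives $M_l(\gamma_l)\le M_l(\gamma_{l-1})^r$. By induction,
\begin{equation}
\label{eqn:induction}
M_{l+1}(\gamma_l)\le N^{1-r^2}M_l(\gamma_l)\le N^{1-r^2}N^{2r}=N^{2-(1-r)^2}\le N^2,
\end{equation}
as claimed.
\end{proof}

Now let $b$ be an SBS that attains $E_{\textup{best}}$, and let $k=\lfloor T/\tau\rfloor$. We have $k\ge1$, because $B_N<1$ implies $\tau\le T$. Jensen's inequality and Proposition~\ref{prop:moment} give $e^{\gamma_k\bb{E}[X_{k+1}(b)]}\le NM_{k+1}(\gamma_k)\le N^3$, that is,
\begin{equation}
\label{eqn:readoff}
\bb{E}[X_{k+1}(b)]\le\frac{3\log N}{\gamma_k}=\sqrt{kB_N^{-3}}.
\end{equation}
The first $k+1$ batches cover slots $1,\ldots,T$ and have $k$ boundaries between them. Hence, by (\ref{eqn:cost}),
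\begin{equation*}
\tau\sum_{l=1}^{k+1}\bb{E}[m_l]\ge R_{\mathbf{a}}(T)+E_{\textup{best}},
\qquad
\tau\,\bb{E}[\hat L_{k+1}(b)]=\tau\sum_{l=1}^{k+1}\bb{E}[c_l(b)]\le E_{\textup{best}}+kE_s .
\end{equation*}
Subtracting, and then using (\ref{eqn:readoff}) with $\tau\le B_NT^{1/3}+1$ and $k\le B_N^{-1}T^{2/3}$, we obtain
\begin{equation*}
R_{\mathbf{a}}(T)\le\tau\,\bb{E}[X_{k+1}(b)]+kE_s
\le\left(B_NT^{1/3}+1\right)B_N^{-2}T^{1/3}+E_sB_N^{-1}T^{2/3},
\end{equation*}
which is (\ref{eqn:ours}). \qed

\begin{thebibliography}{11}

\bibitem{Shen:16}
C.~Shen, C.~Tekin, and M.~van~der~Schaar, ``A non-stochastic learning approach to energy efficient mobility management,'' arXiv:1608.07891, 2016.

\bibitem{Auer:02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp.~48--77, 2002.

\bibitem{Bubeck:10}
S.~Bubeck, ``Jeux de bandits et fondations du clustering,'' Ph.D. dissertation, Universit\'e Lille 1, 2010.

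\bibitem{Bubeck:12}
S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, no.~1, pp.~1--122, 2012.

\bibitem{Arora:12}
R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: from regret to policy regret,'' in \emph{Proc. ICML}, 2012, arXiv:1206.6400.

\bibitem{Gyorfi:07}
L.~Gy\"orfi and G.~Ottucs\'ak, ``Sequential prediction of unbounded stationary time series,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, pp.~1866--1872, 2007.

\bibitem{Kocak:16}
T.~Koc\'ak, G.~Neu, and M.~Valko, ``Online learning with noisy side observations,'' in \emph{Proc. AISTATS}, 2016, arXiv:2604.13740.

\bibitem{Chernov:10}
A.~Chernov and F.~Zhdanov, ``Prediction with expert advice under discounted loss,'' in \emph{Proc. ALT}, 2010, pp.~255--269, arXiv:1005.1918.

\bibitem{Chaudhuri:09}
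K.~Chaudhuri, Y.~Freund, and D.~Hsu, ``A parameter-free hedging algorithm,'' in \emph{Proc. NIPS}, 2009.

\bibitem{Dekel:14}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{Proc. STOC}, 2014, arXiv:1310.2997.

\bibitem{Gan:26}
C.~Gan, ``Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret,'' arXiv:2611.29438, 2026.

\end{thebibliography}

\end{document}
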